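\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathcal L}
\newcommand{\md}{\,{\rm d}}
\newcommand{\one}{\mathbf 1}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}
\title{The Cost of a Constant Dividend Barrier\\ under Exponential Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
An insurer's surplus is a Brownian motion with drift $\mu>0$ and volatility $\sigma$. Dividends are paid at a bounded rate and discounted at rate $\delta$, and their sum is evaluated by an exponential utility with risk aversion $\gamma$.

We prove that the value function is at most $1+2\gamma^2\sigma^2/\delta$ times the return of the constant barrier that a risk-neutral insurer would use, whatever the drift, the rate bound and the initial capital. If $2\mu^2\le\delta\sigma^2$, the constant $2$ can be replaced by $1/4$, and this is best possible.

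For small risk aversion we show that the optimal barrier is a convergent power series, as earlier numerical work had assumed. Its partial sums give strategies whose loss decays geometrically. We also compute the coefficient of $\gamma^2$ in the loss of the best constant barrier.

\medskip\noindent
\emph{Mathematics Subject Classification:} Primary 93E20; Secondary 91G05, 35R35.
\end{abstract}

\section{Introduction}
A dividend rule that depends on a single capital level is easy to announce and easy to monitor. A company may therefore want to keep such a rule even if its shareholders are risk averse and a more complicated rule would serve them better. It should then know how much is being given up.

The maximisation of expected discounted dividends goes back to de Finetti \cite{defin}; see \cite{alth,avanzi} for surveys. For a Brownian surplus and a bounded dividend rate, Jeanblanc-Picqu\'e and Shiryaev \cite{js} and Asmussen and Taksar \cite{astak} showed that it is optimal to pay at the maximal rate $\xi$ above an explicit level $q$ and nothing below it. We call $q$ the \emph{risk-neutral barrier}.

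Grandits, Hubalek, Schachermayer and \v Zigo \cite{ghsz} applied an exponential utility to the present value of unrestricted dividends. They obtained a time-dependent barrier, provided that a certain integral equation is solvable, and they studied a series ansatz for it. B\"auerle and Ja\'skiewicz \cite{bj} treated the criterion in discrete time. Zawisza \cite{zaw} constructed classical solutions of the Hamilton--Jacobi--Bellman equation for bounded rates and a finite horizon.

The work closest to ours is that of Eisenberg and Kr\"uhner \cite{ek}. Their main estimate, \cite[Proposition 4.2]{ek}, bounds the distance between the value function $V$ and the return of a constant barrier by a sum of integrals, which has to be evaluated anew for each set of parameters. They also compute a barrier from a power series whose convergence they leave open.

We replace that estimate by an inequality in closed form. If $V^q$ is the return of the risk-neutral barrier, then for all $\mu,\sigma,\delta,\gamma,\xi>0$ and all $t,x\ge0$,
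\begin{equation}\label{main}
V^q(t,x)\le V(t,x)\le\Big(1+c\,\frac{\gamma^2\sigma^2}{\delta}e^{-2\delta t}\Big)V^q(t,x)
\end{equation}
with $c=2$. If $2\mu^2\le\delta\sigma^2$, which covers the examples of \cite{ek}, the smallest admissible constant is $c=1/4$. Since $V^q$ is known, \eqref{main} encloses the loss of any strategy with a known return from both sides. The error is quadratic in $\gamma$, whereas the bound of \cite{ek} for the same barrier contains a linear term unless an explicit coefficient $a_1$ vanishes (Remark \ref{r:compare}).

For small $\gamma$ we go further. We prove that the power series for the optimal barrier converges. We find the coefficient of $\gamma^2$ in the loss of the best constant barrier; it is positive if $a_1\ne0$. The partial sum of degree $N$ loses only $O(\gamma^{2N+2})$.

Two questions remain open. For $2\mu^2>\delta\sigma^2$ we obtain $c=1/4$ only in the limit $\gamma\to0$, and we give no numerical value for the radius of convergence.

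We take a comparison identity and an occupation bound from \cite{ek}. The new ingredients behind \eqref{main} are pointwise bounds on the switching function on both sides of the barrier. The convergence proof combines a flattening of the free boundary as in Hanzawa \cite{han} with the scaling parameter trick of Angenent \cite{ang}.

Section 2 sets up the problem. Section 3 gives a short complementary bound for large risk aversion. Section 4 proves \eqref{main}, and Section 5 treats small risk aversion. Section 6 contains examples, including the one showing that $1/4$ is optimal. The power series is constructed in the appendix.

\section{Motivation and Notation}
Let $W$ be a Brownian motion. A strategy is a progressively measurable process $C$ with values in $[0,\xi]$. The surplus follows $\md X_s=(\mu-C_s)\md s+\sigma\md W_s$ up to the first time $\tau$ at which it reaches $0$. With $U_\gamma(y)=(1-e^{-\gamma y})/\gamma$ and $U_0(y)=y$, put
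\[
V^C(t,x)=\E_{(t,x)}\Big[U_\gamma\Big(\int_t^\tau e^{-\delta s}C_s\md s\Big)\Big],\qquad V=\sup_CV^C .
\]
The strategy with barrier $\beta(s)$ is $C_s=\xi\one_{\{X_s>\beta(s)\}}$. The corresponding equation has a pathwise unique strong solution \cite{zv}.

If $2\mu\xi\le\delta\sigma^2$, then $q=0$ and $V=V^q$ by \cite[Proposition 3.2]{ek}, so that \eqref{main} holds. From now on we assume $2\mu\xi>\delta\sigma^2$.

Measure time in units of $1/\delta$ and money in units of $\ell=\sigma/\sqrt{2\delta}$. Then $(\mu,\xi,\gamma)$ becomes $(\mu/(\delta\ell),\xi/(\delta\ell),\gamma\ell)$, and
\[
\sigma^2=2,\qquad\delta=1,\qquad\mu\xi>1 .
\]
\emph{We use these units wherever $\sigma$ and $\delta$ do not appear.} The quantity $\gamma^2\sigma^2/\delta$ becomes $2\gamma^2$, and the condition $2\mu^2\le\delta\sigma^2$ becomes $\mu\le1$. Write
\[
D_s=\int_0^se^{-r}C_r\md r,\qquad D=D_\tau,\qquad v^C(z,x)=\E_x[U_z(D)],\qquad v^*=\sup_Cv^C .
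\]
Then $V(t,x)=e^{-t}v^*(\gamma e^{-t},x)$, and likewise for a constant barrier. It therefore suffices to consider $t=0$. We put $z_s=\gamma e^{-s}$ and $\LL=\partial_x^2+\mu\partial_x$. The letter $K$ denotes a constant that may change from line to line.

The following identity underlies the method of \cite{ek}.

\begin{Lem}\label{l:id}
Let $g\in\mathcal C^1([0,\gamma]\times\R_+)$ have a locally bounded weak derivative $g_{xx}$, and let $g(z,0)=0$ and $|g|+|g_x|\le K(1+x)e^{Kzx}$. Put $\psi_g=1-zg-g_x$. Suppose that, for a continuous function $b$,
\begin{equation}\label{pde}
\LL g-(zg)_z+\xi\one_{\{x>b(z)\}}\psi_g=0,\qquad x\ne b(z).
\end{equation}
Then every strategy $C$ satisfies
\[
v^C(\gamma,x)-g(\gamma,x)=\E_x\int_0^\tau e^{-s-\gamma D_s}\big(C_s-\xi\one_{\{X_s>b(z_s)\}}\big)\psi_g(z_s,X_s)\md s .
\]
\end{Lem}
\begin{proof}
Apply the It\^o--Krylov formula to $e^{-s-\gamma D_s}g(z_s,X_s)$ on $[0,T\wedge\tau]$, and use $U_\gamma(D)=\int_0^\tau e^{-s-\gamma D_s}C_s\md s$. Before ruin we have $0\le X_s\le x+\mu s+\sqrt2W_s$. Hence the stochastic integral is a martingale, and the expected terminal value tends to $0$ as $T\to\infty$.
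\end{proof}

For $n\ge0$ let $\theta_n>\zeta_n$ be the roots of $\lambda^2+\mu\lambda=n$. Put $H_n(x)=e^{\theta_nx}-e^{\zeta_nx}$ and $y_n=H_n/H_n'$. Then
\begin{equation}\label{ric}
y_n'=1+\mu y_n-ny_n^2,\qquad y_n(0)=0 .
\end{equation}
In particular $y_n$ decreases in $n$, and for $n\ge1$ it increases in $x$ to $1/\theta_n=(\mu+\theta_n)/n$. For $n\ge1$ let $\kappa_n$ be the positive root of $\lambda^2+(\xi-\mu)\lambda=n$, and let $\kappa_0=0$. The occupation bound \cite[Theorem A.1]{ek} states that, for every strategy, every Borel function $\varphi\ge0$ and $n\ge1$,
\begin{equation}\label{occ}
\begin{gathered}
\E_x\int_0^\tau e^{-ns}\varphi(X_s)\md s\le\int_0^\infty\varphi(y)f_n(x,y)\md y,\\
f_n(x,y):=\frac{H_n(x\wedge y)e^{-\kappa_n(x-y)^+}}{H_n'(y)+\kappa_nH_n(y)} .
\end{gathered}
\end{equation}

It is convenient to use $\kappa=\kappa_1$ and $m=\mu-\kappa$ as parameters:
\[
\mu=m+\kappa,\qquad \xi=m+1/\kappa,\qquad\xi\kappa=1+m\kappa .
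\]
The condition $\mu\xi>1$ means $m>0$, and every pair $m,\kappa>0$ occurs. The risk-neutral barrier is the solution of $y_1(q)=m$. Its expected dividends are
\[
M(x)=\frac{H_1(x)}{H_1'(q)}\quad(x\le q),\qquad M(x)=\xi-\frac{e^{-\kappa(x-q)}}{\kappa}\quad(x\ge q).
\]
On $[0,q]$ we have $\LL M=M$ and $M''=(y_1-\mu)M'<0$. Thus $M$ is a concave $\mathcal C^2$ function with $M(q)=m$, $M'(q)=1$ and $M''(q)=-\kappa$. Finally, put
\[
\omega=2y_2(q)-m,\qquad\alpha=\omega/(\xi\kappa).
\]

\begin{Lem}\label{l:elem}
\begin{enumerate}
\item[(a)] With $Y=m-M$ we have $M'\ge1+\kappa Y+Y^2/2$ on $[0,q]$. Moreover, $e^{\kappa q}\le\xi\kappa$ and $q\le m$.
\item[(b)] We have $0<\omega\le\min\{m,\kappa+\theta_2\}$, $\alpha(\alpha+m)\le2$ and $\alpha\le1$.
\item[(c)] If $\mu\le1$, then $\omega\,y_0(q)\le m^2$.
\end{enumerate}
\end{Lem}
\begin{proof}
(a) Since $M'\ge1$ on $[0,q]$, we have $\md M'/\md Y=\mu-M/M'\ge\kappa+Y$. Integration gives the first claim. The others follow from $q=\int_0^m\md Y/M'\le\kappa^{-1}\log(1+\kappa m)$.

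(b) By \eqref{ric}, the function $u=2y_2-y_1$ solves
\begin{equation}\label{ric2}
u'=1+(\mu-2y_1)u-u^2,\qquad u(0)=0 .
\end{equation}
Hence $\omega=u(q)>0$. The upper bounds on $\omega$ follow from $y_2\le y_1$ and $2y_2\le\mu+\theta_2$. They give
\[
\alpha\le m,\qquad\alpha\le\frac{\kappa+\theta_2}{m\kappa+1}\le\max\{1/m,\theta_2\}.
\]
If $\alpha\le1/m$, then $\alpha(\alpha+m)\le2\alpha m\le2$. If $\alpha\le\theta_2$, then $\alpha(\alpha+m)\le\theta_2(\theta_2+\mu)=2$. Finally, $2\alpha^2\le\alpha(\alpha+m)\le2$.

(c) On $[0,q]\subset[0,1]$ we have $x\le y_1\le y_0\le e^x-1\le x+x^2$, so $0\le y_0-y_1\le y_1^2$. The function $\bar u=y_1^2/y_0$ vanishes at $0$, and \eqref{ric} gives
\[
\bar u'-\big(1+(\mu-2y_1)\bar u-\bar u^2\big)=\frac{y_1^4-(y_0-y_1)^2}{y_0^2}\ge0 .
\]
Comparison with \eqref{ric2} yields $\omega\le\bar u(q)$.
\end{proof}

\section{Payout at the Maximal Rate}
Inequality \eqref{main} says little when $\gamma$ is large. In that range the constant strategy $C\equiv\xi$ is nearly optimal.

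\begin{Prop}
If $\gamma e^{-\delta t}\ge2\mu/\sigma^2$, then $V(t,x)\le\big(1+\frac{\delta e^{\delta t}}{\gamma\xi}\big)V^\xi(t,x)$ for all $x\ge0$.
\end{Prop}
\begin{proof}
In our units and with $t=0$, the assumption reads $\gamma\ge\mu$. The positive root $k$ of $k^2+(\xi-\mu)k=\gamma\xi$ then satisfies $k\le\gamma$. For any strategy, the process $\exp(-kX_s-\gamma\int_0^sC_r\md r)$ has relative drift $(\xi-C_s)(\gamma-k)\ge0$. Stopped at $\tau$, it is a bounded submartingale. Thus $\E_xe^{-\gamma D}\ge e^{-kx}$, and $v^*(\gamma,x)\le(1-e^{-kx})/\gamma$.

For $C\equiv\xi$ we have $D_s\le\xi s$ and $\E_xe^{-\gamma\xi\tau}=e^{-kx}$. Therefore
\[
v^\xi(\gamma,x)\ge\E_x\int_0^\tau\xi e^{-(1+\gamma\xi)s}\md s\ge\frac{\xi(1-e^{-kx})}{1+\gamma\xi}.\qedhere
\]
\end{proof}

\section{Goodness of the Risk-Neutral Barrier}
Let $v=v^q$ be the return of the barrier $q$, and let $M_n(x)=\E_x[D^n]$ under this strategy, so that $M_1=M$. Since $0\le D\le\xi$, we have $v=\sum_{n\ge1}(-z)^{n-1}M_n/n!$. Write $h=x-q$. As in \cite[Section 4]{ek}, the strong Markov property gives
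\begin{equation}\label{mom}
\begin{aligned}
M_n(x)&=M_n(q)H_n(x)/H_n(q)&&(x\le q,\ n\ge1),\\
\E_x[(\xi-D)^n]&=e^{-\kappa_nh}\,\E_q[(\xi-D)^n]&&(x\ge q,\ n\ge0).
\end{aligned}
\end{equation}
So $v$ is smooth up to the boundary on either side of $q$, and its series may be differentiated termwise. Moreover,
\[
M_n(x)=n\xi\,\E_x\int_0^\tau e^{-ns}\one_{\{X_s>q\}}M_{n-1}(X_s)\md s
\]
is the resolvent of a bounded function. It is therefore $\mathcal C^1$ and solves the resolvent equation. Summing over $n$, we see that $v$ is $\mathcal C^1$ and satisfies \eqref{pde} with $b\equiv q$.

Paths started at $x<x'$ and driven by the same noise stay ordered, so their dividends satisfy $D\le D'$. From $v(z,x')-v(z,x)=\E\int_D^{D'}e^{-zr}\md r$ we obtain:
\begin{equation}\label{convex}
v_x\text{ is nonnegative, nonincreasing and convex in }z\ge0,\text{ and }v_x(0,\cdot)=M' .
\end{equation}
Put
\[
w=1-zv=\E_x[e^{-zD}],\qquad p=v_x/w,\qquad\psi=w-v_x=w(1-p).
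\]
By Lemma \ref{l:id}, every strategy $C$ satisfies
\begin{equation}\label{split}
v^C(\gamma,x)-v(\gamma,x)\le I_-+I_+,
\end{equation}
where, with $X$ controlled by $C$,
\begin{align*}
I_-&=\E_x\int_0^\tau e^{-s}C_s\,\psi^+(z_s,X_s)\one_{\{X_s\le q\}}\md s,\\
I_+&=\E_x\int_0^\tau e^{-s}(\xi-C_s)\,\psi^-(z_s,X_s)\one_{\{X_s>q\}}\md s .
\end{align*}
These terms bound the gain from paying below the barrier and the gain from waiting above it.

\subsection{Paying below the barrier}
\begin{Lem}\label{l:below}
For $z>0$ we have
\begin{align}
v(z,x)&\ge\frac{M(x\wedge q)}{m}\,v(z,q)\ge\frac{M(x\wedge q)}{1+\mu z},&&x\ge0,\label{vlow}\\
\psi(z,x)&\le\Psi(z,x):=1-\frac{M'(x)+zM(x)}{1+\mu z},&&0\le x\le q.\label{psiup}
\end{align}
The function $\Psi$ is increasing in $z$.
\end{Lem}
\begin{proof}
We first show that $p(z,q)\ge1/(1+\kappa z)$. Since $D$ and $e^{-zD}$ are negatively correlated, $(zv)_z=\E_x[De^{-zD}]\le Mw$. For $x>q$, dividing \eqref{pde} by $w$ gives
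\[
p_x=\frac{(zv)_z}{w}-\xi+(\xi-\mu)p+zp^2\le-\frac{e^{-\kappa h}}\kappa+\Big(\frac1\kappa-\kappa\Big)p+zp^2 .
\]
Thus $P=e^{\kappa h}p\ge0$ satisfies $\kappa P_x\le P(1+\kappa zP)-1$. If $P<1/(1+\kappa z)$ at $q$, then $P$ decreases at least linearly and becomes negative. This is impossible.

On $(0,q)$ we have
\begin{equation}\label{Lv}
0\le\LL v=\E_x[De^{-zD}]\le v .
\end{equation}
The Wronskian $e^{\mu x}(v_xM-vM')$ vanishes at $0$ and has derivative $e^{\mu x}M(\LL v-v)\le0$. Hence $v/M$ is nonincreasing on $(0,q]$. Together with $v_x\ge0$, this gives the first inequality in \eqref{vlow}. At $x=q$ it also gives
\[
\frac vm\ge v_x=pw\ge\frac{1-zv}{1+\kappa z}.
\]
Hence $v(z,q)\ge m/(1+\mu z)$, which completes \eqref{vlow}.

It follows that $w(z,q)\le(1+\kappa z)/(1+\mu z)$, and so
\[
\psi(z,q)\le\frac{\kappa z\,w(z,q)}{1+\kappa z}\le\frac{\kappa z}{1+\mu z}=\Psi(z,q).
\]
By \eqref{vlow} we also have $\psi(z,0)=1-v_x(z,0)\le\Psi(z,0)$. At $z=0$ the two functions agree. On $(0,q)$, direct differentiation gives
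\[
\LL\psi-(z\psi)_z=-w\ge-1,\qquad\LL\Psi-\Psi=-1,\qquad\Psi_z=\frac{-M''}{(1+\mu z)^2}>0 .
\]
So $\Gamma=\psi-\Psi$ satisfies $\LL\Gamma\ge\Gamma+z\Gamma_z$. A positive maximum of $\Gamma$ on $[0,\bar z]\times[0,q]$ would lie at a point with $z>0$ and $0<x<q$. There $\LL\Gamma\le0$ and $\Gamma_z\ge0$, a contradiction.
\end{proof}

\begin{Prop}\label{p:below}
For every strategy, $I_-\le\frac12\gamma^2v(\gamma,x)$.
\end{Prop}
\begin{proof}
On $[0,q]$ let $r=(\gamma-Y)^+$. This function is nondecreasing, $r(q)=\gamma$, and $(r^2/2)'=rM'$. For $z\le\gamma$, Lemmas \ref{l:below} and \ref{l:elem}(a) give
\[
(1+\mu\gamma)\psi(z,x)\le\kappa\gamma+\gamma Y-(M'-1)\le\frac{\gamma^2}2+\kappa r-\frac{r^2}2=:\varphi(x),
\]
and $\varphi\ge0$. Define on $[0,q]$
\[
k(x)=\frac{\xi\kappa}2\int_0^xe^{-\kappa(x-y)}r(y)^2\md y,\qquad g=\frac{\gamma^2}2M-k .
\]
Since $e^{\kappa q}\le\xi\kappa$, we have $0\le k\le\xi(1-e^{-\kappa q})r^2/2\le mr^2/2$. Since $M'+\kappa M\ge1+\kappa m=\xi\kappa$, we have
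\[
g'+\kappa g=\frac{\gamma^2}2(M'+\kappa M)-\frac{\xi\kappa}2r^2\ge0,
\]
with equality at $q$. Hence $g\ge0$, and setting $g=g(q)e^{-\kappa h}$ for $x>q$ extends $g$ to a $\mathcal C^1$ function.

We use the factorisations
\[
\LL-1=(\partial_x+m)(\partial_x+\kappa)-\xi\kappa,\qquad\LL-\xi\partial_x-1=(\partial_x-1/\kappa)(\partial_x+\kappa).
\]
On $(0,q)$ they give
\begin{align*}
(\LL-1)g&=-\xi\kappa\big(rM'+mr^2/2-k\big)\le0,\\
(\LL-\xi\partial_x-1)g&=-\xi\big(\gamma^2M'/2+\kappa rM'-r^2/2\big)\le-\xi\varphi .
\end{align*}
On $(q,\infty)$ the two expressions equal $-\xi\kappa g$ and $0$. Taking convex combinations, we find $(\LL-C\partial_x-1)g\le-C\varphi\one_{\{x<q\}}$ for all $C\in[0,\xi]$ and $x\ne q$. It\^o's formula for $e^{-s}g(X_s)$ and \eqref{vlow} now yield
\[
I_-\le\frac{g(x)}{1+\mu\gamma}\le\frac{\gamma^2}2\,\frac{M(x\wedge q)}{1+\mu\gamma}\le\frac{\gamma^2}2v(\gamma,x).\qedhere
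\]
\end{proof}

\subsection{Waiting above the barrier}
\begin{Lem}\label{l:above}
Let $z>0$. For $x>q$ we have
\begin{equation}\label{right}
-v_{xx}\ge\max\{zp,\ \kappa+(1-\kappa)^+zp\}\,v_x .
\end{equation}
If $\psi(z,q)<0$, then at $x=q$
\begin{equation}\label{atq}
-\xi\psi\le\omega zv-(1-\kappa)^+zv_x .
\end{equation}
\end{Lem}
\begin{proof}
Let $\Lambda=z(\xi-D)\ge0$ under the barrier $q$. For a possibly random sequence $(c_n)$ put
\[
\langle c_n\rangle=e^{-z\xi}\sum_{n\ge0}\E_x[c_n\Lambda^n]/n! .
\]
By \eqref{mom}, $w=\langle1\rangle$, $zv_x=\langle\kappa_n\rangle$ and $-zv_{xx}=\langle\kappa_n^2\rangle$. The Cauchy--Schwarz inequality gives $-v_{xx}\ge zp\,v_x$.

For $n\ge1$ let $A_n=n/\kappa_n=\kappa_n+\xi-\mu\ge1/\kappa$. Subtracting the quadratic equations for the $\kappa_n$ from one another, we get
\[
\kappa_n-\kappa=\frac{n-1}{A_n+\kappa},\qquad A_{n+1}-A_n=\frac1{A_n+\kappa_{n+1}}\le\kappa .
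\]
A shift of the summation index therefore gives
\[
\langle\kappa_n\rangle=\Big\langle\frac\Lambda{A_{n+1}}\Big\rangle,\qquad
\langle\kappa_n(\kappa_n-\kappa)\rangle=\Big\langle\frac{\Lambda^2}{A_{n+2}(A_{n+2}+\kappa)}\Big\rangle .
\]
Here $A_{n+2}(A_{n+2}+\kappa)\le(1+\kappa^2)(1+2\kappa^2)A_{n+1}^2$. We also have
\begin{equation}\label{poly}
(1-\kappa)^+(1+\kappa^2)(1+2\kappa^2)\le1 .
\end{equation}
Indeed, for $\kappa<1$ this is equivalent to $3\kappa(1-\kappa)+2\kappa^3(1-\kappa)\le1$, and the left side is at most $\frac34+\frac{27}{128}$. By Cauchy--Schwarz again,
\[
\langle1\rangle\,\langle\kappa_n(\kappa_n-\kappa)\rangle\ge(1-\kappa)^+\langle\kappa_n\rangle^2 .
\]
This completes the proof of \eqref{right}.

On $[0,q]$ consider $N=M'-v_x$. By \eqref{convex} it is concave in $z$ and vanishes at $z=0$. Hence $\LL N=(zN)_z\le2N$. Both $N$ and $G=H_2'>0$ satisfy the condition $u'+\mu u=0$ at $x=0$, and $\LL G=2G$. So $e^{\mu x}(N_xG-NG')$ vanishes at $0$ and is nonincreasing. At $q$ we have $G'/G=2y_2(q)-\mu=\omega-\kappa$. Thus $N_x(z,q-)\le(\omega-\kappa)N(z,q)$, that is,
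\[
-v_{xx}(z,q-)\le\kappa v_x+\omega(1-v_x).
\]
By \eqref{pde} and \eqref{right},
\[
-\xi\psi(z,q)=v_{xx}(z,q+)-v_{xx}(z,q-)\le\omega(1-v_x)-(1-\kappa)^+zp\,v_x .
\]
If $\psi(z,q)<0$, then $p>1$ and $1-v_x<zv$ at $q$. This gives \eqref{atq}.
\end{proof}

\begin{Prop}\label{p:above}
For every strategy, $I_+\le\frac72\gamma^2v(\gamma,x)$. If $\mu\le1$, then $I_+=0$.
\end{Prop}
\begin{proof}
Put $J=-\psi=v_x-w$, so that $J_x=v_{xx}+zv_x$ and $zv_x=zpw$. At points $x>q$ with $J\ge0$ we have $p\ge1$, and \eqref{right} gives
\begin{equation}\label{Jx}
J_x\le-\max\{\kappa,zp\}\,J\le-\kappa J,\qquad J_x\le-\kappa(1-z)v_x .
\end{equation}
The first inequality implies
\begin{equation}\label{Jexp}
J^+(z,x)\le J^+(z,q)e^{-\kappa h},\qquad x\ge q,
\end{equation}
and it shows that $\{x\ge q:J>0\}$ is either empty or an interval starting at $q$.

\emph{Step 1: $\mu\le1$.} By \eqref{Lv}, $e^{\mu x}v_x$ is nondecreasing on $[0,q]$. Hence $v\le y_0(q)v_x$ at $q$. If $J(z,q)>0$, then \eqref{atq}, Lemma \ref{l:elem}(c) and $1-\kappa\ge m$ would give $\xi J(z,q)\le(m^2-m)zv_x\le0$. So $J(z,q)\le0$ for all $z$, and $I_+=0$ by \eqref{Jexp}.

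\emph{Step 2: $\gamma\ge2\alpha/7$.} Put
\[
a=\alpha\gamma v(\gamma,q)=\alpha\big(1-w(\gamma,q)\big).
\]
As $w$ decreases in $z$, \eqref{atq} shows that $J(z,q)\le\kappa a$ for all $z\le\gamma$. The function $g=M(x\wedge q)e^{-\kappa h^+}/m$ has a concave kink at $q$. Away from $q$ it satisfies
\[
(\LL-C\partial_x-1)g\le-(\xi-C)\kappa e^{-\kappa h}\one_{\{x>q\}},\qquad C\in[0,\xi].
\]
The It\^o--Tanaka formula, \eqref{Jexp} and \eqref{vlow} give
\[
I_+\le a\,g(x)\le\alpha\gamma\,v(\gamma,x)\le\tfrac72\gamma^2v(\gamma,x).
\]

\emph{Step 3: $\gamma<2\alpha/7$.} Keep $a$ as in Step 2 and let $z\le\gamma<1$. On the interval where $J>0$, the function $\Omega=(1-z)w-zJ/\kappa$ is nondecreasing in $x$, by the second inequality in \eqref{Jx}. There we also have $v_x\ge w$, and so
\[
J_x\le-\kappa(1-z)w\le-\kappa\,\Omega(z,q)\le-\kappa\hat w,\qquad\hat w:=(1-\gamma)w(\gamma,q)-\gamma a .
\]
Consequently $J^+(z,x)\le\kappa(a-\hat wh)^+$.

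To estimate $\hat w$, let $\vartheta=1/w(\gamma,q)-1$, so that $a=\alpha\vartheta w(\gamma,q)$. Lemma \ref{l:elem}(b) gives $\gamma m<4/7$. By Jensen's inequality, $\vartheta\le e^{\gamma m}-1\le1.35\,\gamma m<7/8$. Hence
\[
\frac{\hat w}{w(\gamma,q)}\ge\Theta:=1-\frac{2\alpha}7-\frac{\alpha^2}4>\frac13,\qquad\frac a{\hat w}\le\frac{\alpha\vartheta}\Theta\le3\alpha .
\]

Next we bound the kernel in \eqref{occ} for $y\ge q$. The function $f_1(y,y)=y_1(y)/(1+\kappa y_1(y))$ equals $m/(\xi\kappa)$ at $q$. Since $y_1\ge m$ on $[q,\infty)$, \eqref{ric} gives $y_1'\le1+\kappa y_1$ there. So the derivative of $f_1(y,y)$ is at most $1/(\xi\kappa)$. Also $f_1(x,y)\le f_1(y,y)M(x\wedge q)/m$. Thus \eqref{occ} yields
\[
I_+\le\frac{M(x\wedge q)}m\int_0^{a/\hat w}(a-\hat wh)(m+h)\md h .
\]
Using $\alpha(\alpha+m)\le2$ twice, we bound the integral by
\[
\frac{a^2}{2\hat w}\Big(m+\frac a{3\hat w}\Big)\le\frac{a\vartheta\,\alpha(m+\alpha)}{2\Theta}\le\frac{a\vartheta}\Theta\le\frac{1.35\,(2-\alpha^2)}{\Theta}\,\gamma^2v(\gamma,q).
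\]
The last fraction is below $7/2$, because
\[
\tfrac72\Theta-1.35\,(2-\alpha^2)=0.8-\alpha+0.475\,\alpha^2>0 .
\]
An application of \eqref{vlow} finishes the proof.
\end{proof}

\subsection{The distance to the value function}
\begin{Thm}\label{t:main}
For all $\mu,\sigma,\delta,\gamma,\xi>0$ and $t,x\ge0$,
\[
V^q(t,x)\le V(t,x)\le\Big(1+\frac{2\gamma^2\sigma^2}\delta e^{-2\delta t}\Big)V^q(t,x).
\]
If $2\mu^2\le\delta\sigma^2$, then
\[
V(t,x)\le\Big(1+\frac{\gamma^2\sigma^2}{4\delta}e^{-2\delta t}\Big)V^q(t,x).
\]
\end{Thm}
\begin{proof}
Insert Propositions \ref{p:below} and \ref{p:above} into \eqref{split} and take the supremum over $C$. This gives $v^*\le(1+4\gamma^2)v$ in general, and $v^*\le(1+\gamma^2/2)v$ if $\mu\le1$. Returning to the original units and to time $t$ replaces $\gamma^2$ by $\gamma^2\sigma^2e^{-2\delta t}/(2\delta)$.
\end{proof}

In particular, for any other strategy $C$, such as another constant barrier, the loss $V-V^C$ lies between $V^q-V^C$ and $V^q-V^C+2\gamma^2\sigma^2\delta^{-1}e^{-2\delta t}V^q$.

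\section{The Exact Loss for Small Risk Aversion}
In this section $\mu$, $\xi$ and the initial capital $x>0$ are fixed, and constants may depend on them.

\subsection{The power series of the barrier}
\begin{Thm}\label{t:series}
There are $\rho=\rho(\mu,\xi)>0$ and a real power series $b(z)=\sum_{n\ge0}a_nz^n$, with $a_0=q$ and $\sum_n(n+1)|a_n|\rho^n<\infty$, such that the following holds.
\begin{enumerate}
\item[(a)] For $0<\gamma\le\rho$ the barrier $b(\gamma e^{-s})$ is optimal, and $v^*$ satisfies the assumptions of Lemma \ref{l:id} with this $b$. The function $\psi^*=1-zv^*-v^*_x$ is $\mathcal C^1$ on $[0,\rho]\times\R_+$ and has the sign of $x-b(z)$. Near $(0,q)$ we have $\psi^*_x(z,x)=\kappa+O(z+|x-q|)$.
\item[(b)] The first coefficient is
\begin{equation}\label{a1}
a_1=\frac{m\omega-1/(1+\kappa\kappa_2)}{\kappa(\xi+\omega+\kappa_2-\kappa)},\qquad\text{and}\quad|a_1|<1 .
\end{equation}
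\end{enumerate}
\end{Thm}

Only the product $\gamma e^{-t}$ matters. For arbitrary $\gamma$ the series therefore gives an optimal barrier at all times $t\ge\log(\gamma/\rho)$. In this range the theorem justifies the ansatz for the barrier in \cite[Section 5.1]{ek}.

\begin{proof}
The series is constructed, and (a) is proved, in the appendix.

For (b), Theorem \ref{t:main} shows that $v^*_z(0,\cdot)=v_z(0,\cdot)=-M_2/2$. Differentiating $\psi^*(z,b(z))=0$ at $z=0$, we get
\begin{equation}\label{a1M}
\kappa a_1=m-M_2'(q)/2 .
\end{equation}
The two lines of \eqref{mom} give
\[
M_2(q)=\tfrac12(m+\omega)M_2'(q),\qquad M_2'(q)+\kappa_2M_2(q)=\xi\big(2+\kappa_2\xi-2\kappa_2/\kappa\big).
\]
With $d=\kappa_2-\kappa$ we have $2/\kappa_2=1/\kappa+d$ and $d=\kappa/(1+\kappa\kappa_2)$. Hence $M_2'(q)/2=\xi(m+d)/(\xi+\omega+d)$, and the formula for $a_1$ follows.

The numerator in \eqref{a1} exceeds $-1$ and the denominator exceeds $1$, so $a_1>-1$. The fraction increases with $\omega$, so for the upper bound we may replace $\omega$ by $\kappa+\theta_2$. As $m\theta_2<2$, the numerator is then smaller than $1+m\kappa+\kappa\kappa_2$, while the denominator is larger than this number.
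\end{proof}

\subsection{The loss of constant and polynomial barriers}
Let $\beta(s)$ be a $\mathcal C^1$ barrier and $\Delta(s)=\beta(s)-b(z_s)$. Let $L$ be the local time at $q$ of the surplus under this barrier, and define a measure on $\R_+$ by $\nu(\md s)=\frac12e^{-s}\E_x[\one_{\{s<\tau\}}\md L_s]$. We abbreviate $f_n=f_n(x,q)$.

\begin{Lem}\label{l:loss}
Suppose that $|\Delta|+|\Delta'|\le d$. As $\eta=\gamma+d\to0$,
\begin{align*}
v^*(\gamma,x)-v^\beta(\gamma,x)&=\frac{\xi\kappa}2\int_0^\infty\Delta(s)^2\,\nu(\md s)+O(\eta d^2),\\
\int_0^\infty e^{-ns}\,\nu(\md s)&=f_{n+1}+O(\eta)\qquad\text{for each fixed }n\ge0 .
\end{align*}
\end{Lem}
\begin{proof}
Both barriers stay in an interval $I=[q-K\eta,q+K\eta]$. By \eqref{occ}, the expected discounted time spent in $I$ is $O(\eta)$. Let $r(s,y)=|y-b(z_s)|$ if $y$ lies between $b(z_s)$ and $\beta(s)$, and $r(s,y)=0$ otherwise. Lemma \ref{l:id}, Theorem \ref{t:series}(a) and $D_s\le\xi$ give
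\[
v^*-v^\beta=\xi\kappa\,(1+O(\eta))\,\E_x\int_0^\tau e^{-s}r(s,X_s)\md s .
\]
Consider
\[
\Phi(s,y)=\int_0^{\Delta(s)}u\,\big(|y-b(z_s)-u|-|y-q|\big)\md u .
\]
The time derivative of $b(z_s)$ is $O(\gamma)$, so $\Phi$ and $\Phi_s$ are $O(\eta d^2)$. The derivative $\Phi_y$ is $O(d^2)$ and vanishes outside $I$. The measure $\Phi_{yy}$ has density $2r$ and an atom of mass $-\Delta^2$ at $q$. The It\^o--Tanaka formula for $e^{-s}\Phi(s,X_s)$ therefore yields
\[
2\,\E_x\int_0^\tau e^{-s}r(s,X_s)\md s=\int_0^\infty\Delta(s)^2\,\nu(\md s)+O(\eta d^2).
\]
This proves the first claim.

The function $f_{n+1}(\cdot,q)$ vanishes at $0$, and its derivative is bounded and jumps by $-1$ at $q$. Away from $q$ it is annihilated by $\LL-\xi\one_{\{x>q\}}\partial_x-(n+1)$. The barriers $\beta$ and $q$ produce the same drift outside $I$. So the It\^o--Tanaka formula for $e^{-(n+1)s}f_{n+1}(X_s,q)$ gives the second claim.
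\end{proof}

\begin{Thm}\label{t:exact}
Let $v^{(N)}$ be the return of the barrier $\sum_{n=0}^Na_n\gamma^ne^{-ns}$, so that $v^{(0)}=v^q$. All returns are evaluated at $(\gamma,x)$.
\begin{enumerate}
\item[(a)] For each $N\ge0$, as $\gamma\to0$,
\[
v^*-v^{(N)}=\frac{\xi\kappa}2\,a_{N+1}^2\,f_{2N+3}\,\gamma^{2N+2}+O(\gamma^{2N+3}).
\]
\item[(b)] For the best constant barrier, as $\gamma\to0$,
\[
v^*-\sup_{q'\ge0}v^{q'}=\frac{\xi\kappa}2\,a_1^2\Big(f_3-\frac{f_2^2}{f_1}\Big)\gamma^2+O(\gamma^3),
\]
where $f_1f_3>f_2^2$.
\item[(c)] There is $K$ such that $v^*-v^{(N)}\le K(\gamma/\rho)^{2N+2}$ for all $N\ge0$ and $\gamma\le\rho$.
\end{enumerate}
\end{Thm}
\begin{proof}
(a) Apply Lemma \ref{l:loss} with $d=O(\gamma^{N+1})$ and
\[
\Delta(s)=-a_{N+1}\gamma^{N+1}e^{-(N+1)s}+O(\gamma^{N+2}).
\]

(b) For a constant barrier $q'$ we have $\Delta(s)=q'-q-a_1\gamma e^{-s}+O(\gamma^2)$. Put $\epsilon=q'-q-a_1\gamma f_2/f_1$. Lemma \ref{l:loss} gives
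\[
v^*-v^{q'}=\frac{\xi\kappa}2\Big[f_1\epsilon^2+a_1^2\Big(f_3-\frac{f_2^2}{f_1}\Big)\gamma^2\Big]+O(|\epsilon|^3+\gamma^3).
\]
For $q'$ in a small fixed neighbourhood of $q$, the term in $\epsilon^2$ absorbs $O(|\epsilon|^3)$. The infimum over this neighbourhood thus has the stated form.

It remains to exclude the other barriers. By Lemma \ref{l:id} with $\gamma=0$, the difference $M(x)-v^{q'}(0,x)$ is positive for $q'\ne q$. It is continuous in $q'$ and tends to $M(x)$ as $q'\to\infty$. So it is bounded away from $0$ outside the neighbourhood. Since $0\le D-U_\gamma(D)\le\gamma\xi^2/2$, the same is true of $v^*-v^{q'}$ for small $\gamma$.

Under the barrier $q$ itself, the last step of the proof of Lemma \ref{l:loss} gives $f_n=\frac12\E_x\int_0^\tau e^{-ns}\md L_s$ exactly. This is the Laplace transform of a nonzero measure without atoms. Hence $f_1f_3>f_2^2$ by Cauchy--Schwarz.

(c) Here $|\Delta|\le d:=K(\gamma/\rho)^{N+1}$, with $K$ independent of $N$. Put $Z_s=X_s-b(z_s)$. Since $\psi^*$ is $\mathcal C^1$ and vanishes on the curve $b$, Lemma \ref{l:id} gives
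\[
v^*-v^{(N)}\le Kd\,\E_x\int_0^\tau e^{-s}\one_{\{|Z_s|\le d\}}\md s .
\]
Let $\varphi''=\one_{[-d,d]}$ with $\varphi(0)=\varphi'(0)=0$. Then $|\varphi'|\le d$ and $0\le\varphi(y)\le d|y|$. The drift of $Z$ is bounded uniformly in $N$ and $\gamma$. It\^o's formula for $e^{-s}\varphi(Z_s)$ therefore bounds the last expectation by $Kd$.
\end{proof}

\begin{Rem}\label{r:compare}
Expand the switching function of the barrier $q$ as $\psi=\sum_n\psi_n(x)z^n$. The estimate \cite[Proposition 4.2]{ek} takes positive and negative parts of each coefficient separately and then applies \eqref{occ}. Its nonnegative error terms therefore include
\[
\gamma\,\xi\Big(\int_0^q\psi_1^+(y)f_2(x,y)\md y+\int_q^\infty\psi_1^-(y)f_2(x,y)\md y\Big).
\]
By \eqref{a1M}, $\psi_1(q)=-\kappa a_1$. If $a_1\ne0$, that estimate is thus at least of order $\gamma$, while the true loss is of exact order $\gamma^2$.
\end{Rem}

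\section{Examples}
\subsection{The constant $1/4$ is optimal}
By Theorem \ref{t:exact}(a) with $N=0$,
\begin{equation}\label{limit}
\lim_{\gamma\to0}\frac{v^*-v^q}{2\gamma^2v^q}=\frac{a_1^2}4\cdot\frac{\xi\kappa f_3(x,q)}{M(x)} .
\end{equation}
Recall that $2\gamma^2$ stands for $\gamma^2\sigma^2/\delta$. We have $|a_1|<1$ and $\xi\kappa f_3\le\xi\kappa f_1\le M(x)$. Hence the limit is below $1/4$ for all parameters, including those with $\mu>1$.

Now take $x=q$ and let $m=\kappa\to0$, so that eventually $\mu\le1$. Since $\omega\le m$ and $\kappa_2\le2\kappa$, formula \eqref{a1} gives $a_1\to-1$. Since $q\le m\to0$, equation \eqref{ric} gives $y_3(q)/m\to1$. Therefore
\[
\frac{\xi\kappa f_3(q,q)}{m}=\frac{1+m\kappa}{m/y_3(q)+m\kappa_3}\to1 .
\]
The right side of \eqref{limit} tends to $1/4$. So the second inequality of Theorem \ref{t:main} fails with any smaller constant, and the best constant in the first lies in $[1/4,2]$.

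\subsection{The parameters of Eisenberg and Kr\"uhner}
The examples of \cite[Section 5]{ek} use $\mu=0.15$, $\delta=0.05$ and $\sigma=1$ in the original units. Here $2\mu^2=0.045\le\delta\sigma^2$, so
\[
V(t,x)\le\big(1+5\gamma^2e^{-t/10}\big)V^q(t,x)
\]
for all $\gamma$, $\xi$, $t$ and $x$ at once. This is a worst-case guarantee. For one particular parameter set, a numerical evaluation of the bound in \cite{ek} may give a smaller number.

In our units these parameters have $\mu\le1$. Then $m\omega\le m^2<1-\kappa\le1/(1+\kappa\kappa_2)$, by \eqref{poly} and $\kappa_2\le2\kappa$. Hence $a_1<0$. So whenever $\xi>1/6$ in the original units, a small risk aversion lowers the optimal barrier, and even the best constant barrier loses an amount of exact order $\gamma^2$.

\appendix
\section{Appendix: Construction of the Power Series}
We prove the existence of $\rho$ and $b$ in Theorem \ref{t:series}, together with part (a).

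\medskip\noindent\emph{Step 1: an equation for the marginal certainty equivalent.}
We look for a function $b$ and a bounded $\mathcal C^1$ function $p$, with $p_x$ Lipschitz in $x$, such that
\begin{equation}\label{fb}
\begin{gathered}
p_{xx}+\big(\mu-\xi\one_{\{x>b(z)\}}-2zp\big)p_x-(zp)_z=0\quad\text{for a.e.\ }x,\\
(p_x+\mu p-zp^2)(z,0)=0,\qquad p(z,b(z))=1 .
\end{gathered}
\end{equation}
Given such a pair, put $u=\int_0^xp\md y$. The expression
\[
u_{xx}+\mu u_x-zu_x^2-(zu)_z+\xi\one_{\{x>b(z)\}}(1-u_x)
\]
is locally Lipschitz in $x$, vanishes at $0$ and has derivative zero almost everywhere. So it vanishes identically. Consequently $g=U_z(u)$ satisfies the assumptions of Lemma \ref{l:id}, with $\psi_g=e^{-zu}(1-p)$. If $1-p$ has the sign of $x-b(z)$, that lemma shows that $g=v^*$ and that the barrier $b(z_s)$ is optimal.

\medskip\noindent\emph{Step 2: a map between spaces of power series.}
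Fix a smooth function $\chi$ with compact support in $(0,\infty)$ that equals $1$ near $q$. For a parameter $\lambda$ substitute
\[
b(\lambda z)=q+\beta(z),\qquad p\big(\lambda z,\,y+\beta(z)\chi(y)\big)=P(z,y),\qquad j=(1+\beta\chi')^{-1}.
\]
Then \eqref{fb} becomes $F(\lambda,P,\beta)=0$, where $F$ has the components
\begin{align*}
F_1&=j^2P_{yy}-\beta\chi''j^3P_y+\big(\mu-\xi\one_{\{y>q\}}-2\lambda zP+z\beta_z\chi\big)jP_y-(zP)_z,\\
F_2&=(P_y+\mu P-\lambda zP^2)(z,0),\\
F_3&=P(z,q)-1 .
\end{align*}
Write $\|\cdot\|$ for the norm of $L^\infty(\R_+)$. We use the complex Banach spaces of power series in $z$ with the following norms:
\begin{align*}
\mathcal X:&\quad\textstyle\sum_n\big((n+1)\|P_n\|+\sqrt{n+1}\,\|P_n'\|+\|P_n''\|\big),&&P_n\in W^{2,\infty}(\R_+),\\
\mathcal Y:&\quad\textstyle\sum_n\|g_n\|,&&g_n\in L^\infty(\R_+),\\
\mathcal S_r:&\quad\textstyle\sum_n(n+1)^r|\beta_n|,&&\beta_n\in\mathbb C .
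\end{align*}
The spaces $\mathcal Y$ and $\mathcal S_r$, $r\ge0$, are Banach algebras. For small $\beta\in\mathcal S_1$, the factor $j$ is given by a Neumann series in $\mathcal Y$. Hence $F$ is a holomorphic map from a neighbourhood of $(0,M',0)$ in $\mathbb C\times\mathcal X\times\mathcal S_1$ into $\mathcal Y\times\mathcal S_{1/2}\times\mathcal S_1$. The properties of $M$ give $F(0,M',0)=0$.

\medskip\noindent\emph{Step 3: the derivative in $(P,\beta)$ is invertible.}
At $(0,M',0)$ this derivative acts on each power of $z$ separately. Put $k=n+1$ and
\[
\mathcal A_k=\partial_y^2+(\mu-\xi\one_{\{y>q\}})\partial_y-k,
\]
applied away from $q$. Since $\mathcal A_1M''=0$, the $n$th component of the derivative is
\[
(P_n,\beta_n)\mapsto\big(\mathcal A_k(P_n-\beta_n\chi M''),\ P_n'(0)+\mu P_n(0),\ P_n(q)\big).
\]
Prescribe its value $(g_n,e_n,d_n)$ and put $R=P_n-\beta_n\chi M''$. We have $M''(q)=-\kappa$, and $M'''$ jumps by $-\xi\kappa$ at $q$. So the linear problem is equivalent to $\kappa\beta_n=R(q)-d_n$, together with the following problem for a bounded continuous function $R$:
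\begin{equation}\label{lin}
\begin{gathered}
\mathcal A_kR=g_n,\qquad R'(0)+\mu R(0)=e_n,\\
R'(q+)-R'(q-)=\xi\big(R(q)-d_n\big).
\end{gathered}
\end{equation}

Bounded solutions of $\mathcal A_kR=g_n$ have two free constants on $(0,q)$ and one on $(q,\infty)$. Counting continuity, there are three conditions. Thus existence follows from uniqueness. For zero data, $u=\int_0^yR$ is bounded and $\mathcal C^1$, and \eqref{lin} integrates to $\mathcal A_ku=0$. Hence $u$ is a multiple of $H_k$ on $[0,q]$ and of $e^{-\kappa_ky}$ on $[q,\infty)$. Since $H_k'(q)+\kappa_kH_k(q)>0$, we get $u=0$. Each component is therefore invertible.

It remains to bound the inverses uniformly for large $k$. Let
\[
\bar R(y)=\frac{\|g_n\|}k+|d_n|+\frac2{\sqrt k}\big(|e_n|+\mu\|R\|\big)e^{-\sqrt k\,y/2}.
\]
We may assume that the data are real. For large $k$, both functions $Z=\pm R-\bar R$ satisfy $\mathcal A_kZ\ge0$ and $Z'(0)\ge0$. If $Z(q)>0$, the jump condition shows that $Z$ has a strictly convex kink at $q$, so it has no maximum there. As $Z$ is bounded, the maximum principle gives $Z\le0$, that is, $|R|\le\bar R$. Absorbing the term $2\mu\|R\|/\sqrt k$, we obtain
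\[
k\|R\|\le K\big(\|g_n\|+\sqrt k\,|e_n|+k|d_n|\big).
\]
On each side of $q$ we have the interpolation inequality $\sqrt k\,\|R'\|\le K(k\|R\|+\|R''\|)$. Together with the differential equation, it gives the same bound for $\sqrt k\,\|R'\|$ and $\|R''\|$. The bound then carries over to $k|\beta_n|$ and to $P_n=R+\beta_n\chi M''$. Summation over $n$ shows that the derivative has a bounded inverse.

\medskip\noindent\emph{Step 4: conclusion.}
By the implicit function theorem, for every small $\lambda$ there is a locally unique zero $(P,\beta)$ of $F(\lambda,\cdot,\cdot)$. It tends to $(M',0)$ as $\lambda\to0$. By uniqueness it is real for real $\lambda$. Its constant terms $(P_0,\beta_0)$ form a zero of $F(0,\cdot,\cdot)$, so they equal $(M',0)$.

Fix a small $\lambda=\rho>0$. For $z\in[0,1]$ the map $y\mapsto y+\beta(z)\chi(y)$ is then a diffeomorphism of $\R_+$. Undoing the substitution gives a solution of \eqref{fb} on $[0,\rho]\times\R_+$ with the regularity required in Step 1. Here $b(z)=q+\beta(z/\rho)$, and $\beta\in\mathcal S_1$ is the asserted summability of the coefficients.

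Finally, $P(z,\cdot)$ and $P_y(z,\cdot)$ are uniformly close to $M'$ and $M''$. Since $M''<0$ and $P(z,q)=M'(q)=1$, the function $1-P$ has the sign of $y-q$. Step 1 now shows that $b$ is optimal and that $\psi^*=e^{-zu}(1-p)$. We have $P_y(z,\cdot)=M''+O(z)$ uniformly, and $M''$ is Lipschitz with $M''(q)=-\kappa$. This gives $\psi^*_x=\kappa+O(z+|x-q|)$ near $(0,q)$.\qed

\begin{thebibliography}{99}
\bibitem{alth} Albrecher, H. and Thonhauser, S.: Optimality results for dividend problems in insurance. \emph{RACSAM} \textbf{103}, 295--320 (2009).
\bibitem{ang} Angenent, S.B.: Nonlinear analytic semiflows. \emph{Proc. Roy. Soc. Edinburgh Sect. A} \textbf{115}, 91--107 (1990).
\bibitem{astak} Asmussen, S. and Taksar, M.: Controlled diffusion models for optimal dividend pay-out. \emph{Insurance Math. Econom.} \textbf{20}, 1--15 (1997).
\bibitem{avanzi} Avanzi, B.: Strategies for dividend distribution: a review. \emph{N. Am. Actuar. J.} \textbf{13}, 217--251 (2009).
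\bibitem{bj} B\"auerle, N. and Ja\'skiewicz, A.: Risk-sensitive dividend problems. \emph{European J. Oper. Res.} \textbf{242}, 161--171 (2015).
\bibitem{defin} de Finetti, B.: Su un'impostazione alternativa della teoria collettiva del rischio. \emph{Trans. XVth Int. Congress of Actuaries} \textbf{2}, 433--443 (1957).
\bibitem{ek} Eisenberg, J. and Kr\"uhner, P.: Suboptimal control of dividends under exponential utility. arXiv:1809.01983 (2018). Published as: Measuring the suboptimality of dividend controls in a Brownian risk model. \emph{Adv. Appl. Probab.} \textbf{55}, 1442--1472 (2023). Our references are to the arXiv version.
\bibitem{ghsz} Grandits, P., Hubalek, F., Schachermayer, W. and \v Zigo, M.: Optimal expected exponential utility of dividend payments in a Brownian risk model. \emph{Scand. Actuar. J.} \textbf{2007}(2), 73--107 (2007).
\bibitem{han} Hanzawa, E.: Classical solutions of the Stefan problem. \emph{T\^ohoku Math. J.} \textbf{33}, 297--335 (1981).
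\bibitem{js} Jeanblanc-Picqu\'e, M. and Shiryaev, A.N.: Optimization of the flow of dividends. \emph{Russian Math. Surveys} \textbf{50}, 257--277 (1995).
\bibitem{zaw} Zawisza, D.: Stochastic exit-time control on the half-line over a finite horizon. arXiv:2503.19648 (2025).
\bibitem{zv} Zvonkin, A.K.: A transformation of the phase space of a diffusion process that removes the drift. \emph{Math. USSR Sb.} \textbf{22}, 129--149 (1974).
\end{thebibliography}
\end{document}
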